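# Cluster Collapse and Its Prevention in Clustered Federated Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the long-run behavior of clustered federated learning (CFL) under differential privacy (DP) noise is studied. In the considered model, due to Wei, Xu, Mao, and Chen, each of $U$ users repeatedly selects one of $K$ models by loss and gradient similarity, and trains it with a noisy gradient at a constant learning rate. We ask whether the clusters survive the noise, and show that they do not. For users with equal data sizes and noise, and quadratic losses with distinct minimizers in dimension at least two, only $T^{1/U+o(1)}$ of the first $T$ iterations have more than one nonempty cluster. This holds almost surely from every initialization, however weak the noise and however far apart the tasks. The upper bound extends to $\ell_2$-regularized Lipschitz losses in general position and to adaptive user scheduling. We then let users select models by a softmax rule and find its exact critical temperature. Below this temperature, the fraction of correctly clustered iterations tends to zero. Above it, the process is ergodic, and for two quadratic tasks at distance $D$ this fraction is $1-e^{-\Omega(D^2)}$ from every initialization.

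## I. Introduction

Clustered federated learning (CFL) serves users with heterogeneous data by maintaining several models and letting each user train the one that suits it best. The authors in [1] combined this procedure with differential privacy (DP) in a wireless network, where users determine their own task identities and add Gaussian noise to their gradients. This combination creates a feedback loop. The identities determine how much noise is averaged out of each model, and the remaining noise determines the next identities. Hence, it is not clear that a correct clustering, once found, will be kept.

Several works [1]–[5] have studied CFL with user-side clustering. In particular, the authors in [2] proved finite-horizon convergence of loss-based clustering from a good initialization. The work in [3] added the gradient similarity used in [1], and [4] combined server-side clustering with private user-side selection. The authors in [5] observed that small clusters suffer more DP noise, and analyzed a scheme that refills them. However, none of these works determines how often the clustering is correct in the long run. The analysis in [1] lets the number of iterations tend to infinity, but treats the misclustering probabilities as unknown parameters.

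The loss of clusters has also been studied. In [3], it was noted that an empty cluster may stay empty, and one user was forced into each cluster. Closest to our work, the authors in [6] considered two quadratic tasks without noise. They found one region of initializations from which the correct clustering lasts forever, another from which one model is never used, and a sufficient condition for recovery along a given assignment sequence. For online $k$-means with persistent but bounded sampling noise, the work in [7] proved that clusters do not collapse. However, these results do not cover DP noise. As we show, such noise removes the long-run distinction between good and bad initializations.

The goal of this work is to determine how often CFL with DP actually clusters its users. Our contributions are as follows.

- We prove that the number of iterations with more than one nonempty cluster grows as a sublinear power of time, and find the exact exponent for quadratic losses. For equal users it is $1/U$, regardless of the noise variance, learning rate, number of models, and similarity weight.
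- We extend this law to softmax selection. The exponent reaches one at an explicit temperature that does not depend on the task separation.
- Above this temperature, we prove ergodicity for all $K$, and almost perfect long-run clustering of two well-separated tasks without any initialization condition.

The heavy-tailed waiting times behind the first result resemble those in the trap model of Bouchaud [8], although here the algorithm creates its own traps. Our lower bounds use the Foster–Lyapunov drift method [9].

Section II states the model and the problem. Section III derives the collapse rate, and Section IV shows how to prevent collapse. Section V discusses examples and limitations, and Section VI concludes.

## II. System Model and Problem Formulation

Consider a set $\mathcal U$ of $U$ users that train $K$ models $w_1,\dots,w_K\in\mathbb R^d$ through cooperating base stations (BSs), where $U\ge K\ge2$. User $i$ has $X_i$ samples, a full-batch loss $F_i$, and a DP noise standard deviation $\sigma_i>0$. The initial models $w_k(-1),w_k(0)$ are arbitrary and fixed.

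### A. General Procedure of CFL

*1) Determination of task identity:* At iteration $t$, user $i$ assigns to model $k$ the cost

$$c_{i,k}(t)=F_i(w_k(t))-\Lambda S_{i,k}(t),\qquad \Lambda=\frac{\lambda}{1-\lambda},\quad \lambda\in[0,1).\tag{1}$$

Here, $S_{i,k}(t)$ is the cosine between $\nabla F_i(w_k(t))$ and $w_k(t)-w_k(t-1)$, taken as zero if either vector vanishes.

The selection has a temperature $\tau\ge0$. If $\tau=0$, each user selects the model of least cost, with ties broken by index. This is the rule of [1], [3], and it reduces to that of [2] when $\lambda=0$. If $\tau>0$, the users independently select model $k$ with probability proportional to $e^{-c_{i,k}(t)/\tau}$, which has the form of the exponential mechanism [10].

*2) Model update and aggregation:* Let $\mathcal U_{k,t}$ be the set of users that select model $k$. The model is *active* if $\mathcal U_{k,t}\ne\emptyset$. In this case, as in [1, Eq. (12)],

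$$w_k(t+1)=w_k(t)-\alpha\frac{\sum_{i\in\mathcal U_{k,t}}X_i\big(\nabla F_i(w_k(t))+n_i(t)\big)}{\sum_{i\in\mathcal U_{k,t}}X_i},\tag{2}$$

where the $n_i(t)\sim N(0,\sigma_i^2I_d)$ are independent. An inactive model is left unchanged. All users are served unless stated otherwise.

### B. Loss and Noise Model

We assume that

$$F_i(w)=\frac\mu2\|w\|^2+g_i(w),\qquad \|\nabla g_i\|\le M,\qquad 0<\alpha\mu<1.\tag{3}$$

Thus, the data-dependent part of the gradient is bounded, as is usual under DP. The functions $g_i$ need not be convex. We call the losses *quadratic* if $F_i(w)=\frac\mu2\|w-\theta_i\|^2$.

For the upper bound at $\tau=0$, we use the following general position condition.

**(G)** We have $d\ge2$, and $\hat g_i(u)=\lim_{y\to\infty}g_i(yu)/y$ exists for every unit vector $u$. For $i\ne i'$, the function $\hat g_i-\hat g_{i'}$ is not constant on any nonempty open subset of the unit sphere.

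For quadratic losses, $\hat g_i(u)=-\mu\theta_i\cdot u$. Hence, (G) holds when $d\ge2$ and the $\theta_i$ are distinct.

We define the *noise level* of a nonempty set $\mathcal S$ of users as

$$v(\mathcal S)=\frac{\alpha}{2-\alpha\mu}\cdot\frac{\sum_{i\in\mathcal S}X_i^2\sigma_i^2}{\big(\sum_{i\in\mathcal S}X_i\big)^2}.\tag{4}$$

Let $\bar v=v(\mathcal U)$, and let $v_{\max}$ and $v_{\min}$ be the largest and smallest values of $v(\{i\})$. We always have $\bar v<v_{\max}$. We call the users *equal* if they have the same $X_i$ and the same $\sigma_i$. In this case, $v_{\min}=v_{\max}=U\bar v$.

### C. Problem Formulation

An iteration is *split* if at least two models are active. Any other iteration is a step of ordinary single-model federated learning. Our problem is to find the growth rate of

$$N_T=\#\{0\le t<T:\ \text{iteration } t\text{ is split}\}.\tag{5}$$

Every correctly clustered iteration is split, so $N_T$ bounds the number of such iterations.

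This problem is difficult for two reasons. First, an inactive model does not contract, so the usual one-step convergence bounds do not apply to it. Second, the answer depends on how many users return to an abandoned model at the same moment, which must be analyzed conditionally on a rare event.

## III. Analysis of the CFL Collapse Rate

All results below hold for every initialization and every $\lambda\in[0,1)$. Define

$$\kappa=\frac{\max\{\bar v,\tau\}}{v_{\max}}.\tag{6}$$

### A. Upper Bound

**Theorem 1.** *The following bounds hold almost surely.*

*(a) If $\tau>0$, then $N_T\le T^{\kappa+o(1)}$.*

*(b) If $\tau=0$ and (G) holds, then $N_T\le T^{\bar v/v_{\min}+o(1)}$.*

*They also hold if the BSs serve only a nonempty subset of each nonempty cluster, chosen from the history and the current identities. In that case, $\bar v$ is replaced by any uniform upper bound on the noise level of the set of all users served in an iteration.*

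**Proof.** The proof is given in Appendix B.

The exponent can be understood as follows. Suppose that $\tau=0$ and a model is abandoned with a large loss $h$. It waits about $e^{h/\bar v}$ iterations, until the commonly used model becomes equally poor. It may then be adopted by a single user, whose unaveraged noise can push it further away. For equal users, repeated adoptions take it to loss $h$ with probability about $e^{-h/v_{\max}}$. The waiting times therefore have tail exponent $\bar v/v_{\max}<1$.

The next proposition states the effect on learning performance.

**Proposition 1.** *Suppose that Theorem 1 applies with an exponent less than one. Let $\epsilon_i(t)$ be the model selected by user $i$. Then, almost surely,*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_iX_iF_i\big(w_{\epsilon_i(t)}(t)\big)\ge\min_w\sum_iX_iF_i(w).$$

*Moreover, for any users $i_1,\dots,i_K$ belonging to tasks $1,\dots,K$,*

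$$\liminf_{T\to\infty}\frac1{KT}\sum_{t<T}\sum_k\mathbb P\big(\epsilon_{i_k}(t)\ne k\big)\ge1-\frac1K.$$

**Proof.** In an iteration that is not split, all users hold one model, so exactly one of $i_1,\dots,i_K$ has its correct identity. Both claims follow because the losses are bounded below and $N_T/T\to0$ almost surely and in mean. □

Proposition 1 shows that the long-run loss is no better than that of a single model. It also shows that the misclustering probabilities appearing in [1] are, on average, no better than those of random guessing.

### B. Lower Bound

**Theorem 2.** *Suppose that $\tau>\bar v$, or that the losses are quadratic and the $\theta_i$ are not all equal. Then $N_T\ge T^{\min\{1,\kappa\}-o(1)}$ almost surely.*

**Proof.** The proof is given in Appendix C.

Theorems 1 and 2 match for all losses of the form (3) when $\tau>\bar v$. For quadratic losses, they give the following complete law.

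**Corollary 1.** *Let the users be equal, with noise variance $\sigma^2$. Let the losses be quadratic with distinct $\theta_i$, and let $d\ge2$. Then, for every $\tau\ge0$, almost surely,*

$$\lim_{T\to\infty}\frac{\log N_T}{\log T}=\min\left\{1,\max\left\{\frac1U,\frac{\tau}{\tau^*}\right\}\right\},\qquad\tau^*=\frac{\alpha\sigma^2}{2-\alpha\mu}.\tag{7}$$

Equation (7) shows that adding users makes the collapse more severe. Reducing the noise does not change the exponent at $\tau=0$, and temperatures up to $\tau^*/U$ do not improve it.

## IV. Task Identity Determination Above the Critical Temperature

By Theorem 1, CFL collapses whenever $0<\tau<v_{\max}$. We now show that this threshold is sharp.

### A. Stability Analysis

**Theorem 3.** *Let $\tau>v_{\max}$. Then the Markov chain $(w_k(t-1),w_k(t))_{k\le K}$ has a unique stationary distribution, and $N_T/T$ converges almost surely to a positive constant. Every assignment of users to models occurs with a positive limiting frequency that does not depend on the initialization.*

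**Proof.** The proof is given in Appendix D.

### B. Clustering Accuracy Analysis

A positive frequency alone does not make the clustering useful. For two tasks, we can show that the frequency of the correct clustering is close to one.

**Theorem 4.** *Let $K=2$ and $\tau>v_{\max}$, and let the losses be quadratic. Suppose that the users form two nonempty tasks, and that $\|\theta_i-\phi_j\|\le\varrho$ for every user $i$ of task $j$. Let $D=\|\phi_1-\phi_2\|$. Then the limiting fraction of iterations in which the two clusters are exactly the two tasks is at least*

$$1-Ce^{-cD^2},\tag{8}$$

*where $C,c>0$ depend only on $\alpha,\mu,\lambda,\tau,\varrho,d$, and $(X_i,\sigma_i)_{i\in\mathcal U}$.*

**Proof.** The proof is given in Appendix E.

Thus, at any fixed temperature above $v_{\max}$, sufficiently separated tasks are recovered in almost all iterations. At any positive temperature below $v_{\max}$, the limiting fraction is zero for every $D$.

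## V. Examples and Discussion

For $U=12$ users, the network size simulated in [1], Corollary 1 gives $N_T=T^{1/12+o(1)}$ at $\tau=0$. Scheduling does not remove the effect. Under (G), any scheduler that serves every nonempty cluster and at least $n$ equal users in total has $N_T\le T^{1/n+o(1)}$.

At $\tau=0$, users with identical losses always select the same model and can be merged into one user. Hence, $K$ tasks of the same size, with equal users and one distinct quadratic loss per task, give the exponent $1/K$ when $d\ge2$. In the balanced two-task model of [6], any amount of DP noise thus gives $N_T=T^{1/2+o(1)}$ from both initialization regions.

The remedy needs only $\alpha$, $\mu$, and the largest noise variance. Softmax selection raises a user's expected cost above its minimum by at most $\tau\log K$. For comparison, a fixed cluster of $n$ equal users with quadratic losses already has a stationary excess loss of $d\tau^*/(2n)$ due to DP.

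Our results are asymptotic, with the learning rate and noise fixed as in the convergence analysis of [1]. Well-separated tasks may stay correctly clustered for a very long time before the first collapse, so there is no conflict with finite-horizon guarantees. The results do not cover decaying learning rates, projection onto a bounded set, or forced refilling of clusters as in [3], [5].

## VI. Conclusions

In this paper, we determined how often CFL with DP noise keeps more than one cluster. The exponent is a ratio of two noise levels, and it equals $1/U$ for equal users under greedy selection. Softmax selection prevents the collapse once its temperature exceeds the noise level of the noisiest user. The limiting frequency at the critical temperature, the exact exponent for unequal $\sigma_i$ at $\tau=0$, and the extension of Theorem 4 to $K>2$ remain open.

## Appendix

### A. Preliminaries

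Dividing $F_i,\sigma_i,\Lambda,\tau$ by $\mu$ and multiplying $\alpha$ by $\mu$ preserves the process and divides every $v(\mathcal S)$ by $\mu$. We therefore assume $\mu=1$ and set $q=1-\alpha\in(0,1)$. The positive constants $C,c$ may change between lines, but do not depend on time or on the current state.

We call $r_k(t)=\|w_k(t)\|$ the *radius* of model $k$. Let $\mathcal F_t$ be the history just before the selections at iteration $t$. Let $\mathcal G_t$ also include these selections and any scheduling decision. We use three facts.

**(P1)** Given $\mathcal G_t$, the next values of the active models are independent, with

$$w_k(t+1)\sim N\big(a_k,(1-q^2)v(\mathcal U_{k,t})I_d\big),\qquad\|a_k-qw_k(t)\|\le\alpha M.$$

Every noise level is at most $v_{\max}$. The Cauchy–Schwarz inequality gives $\sum_{k\text{ active}}1/v(\mathcal U_{k,t})\ge1/\bar v$. Under scheduling, the same statements hold for the served subsets, so the proof of Theorem 1 needs no change.

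**(P2)** We have $|c_{i,k}-g_i(0)-r_k^2/2|\le Mr_k+\Lambda$. Let $C_0=2M+2\sqrt\Lambda$. Then $r_k>r_l+C_0$ implies $c_{i,k}>c_{i,l}$ for every user $i$. Since the costs are bounded below, for $\tau>0$ we also have

$$\mathbb P(k\text{ active}\mid\mathcal F_t)\ge e^{-r_k^2/(2\tau)-C(r_k+1)}.\tag{9}$$

**(P3)** Let $w\sim N(a,\omega I_d)$, where $\omega$ is a variance from (P1), $a=\|a\|u$ for a unit vector $u$, and $\|a\|\le y$. Let $B$ be a ball of radius $y^{-2}$ lying within distance $z\in[1,y]$ of $yu$. For large $y$,

$$\mathbb P(w\in B)\ge e^{-Czy}\,\mathbb P(\|w\|\ge y-C_0).$$

Indeed, let $E=(y-\|a\|)^2/(2\omega)$. The last probability is at most $e^{-E+Cy}$, the density on $B$ is at least $e^{-E-Czy}$, and $B$ has volume $cy^{-2d}$.

**Lemma 1.** *Fix $A\ge0$, $v>0$, and $0<\gamma<1/(2v)$. Let $r\ge0$, and suppose that a random variable $R\ge0$ satisfies*

$$\mathbb P(R>qr+A+z)\le C_{v'}\exp\left(-\frac{z^2}{2(1-q^2)v'}\right)$$

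*for all $v'>v$ and $z\ge0$. Then $\mathbb Ee^{\gamma R^2}\le Ce^{\beta\gamma r^2}$, with $\beta<1$ and $C$ independent of $r$.*

**Proof.** Let $Z=(R-qr)_+$ and $q^2<\beta<1$. By Cauchy–Schwarz, $R^2\le\beta r^2+Z^2/(1-q^2/\beta)$. For $\beta$ close to $1$ and $v'$ close to $v$, the tail assumption bounds $\mathbb E\exp(\gamma Z^2/(1-q^2/\beta))$ uniformly in $r$. □

By (P1), Lemma 1 applies to the next radius of any active model, with $v$ equal to its noise level or to $v_{\max}$.

### B. Proof of Theorem 1

We first show that distant models are not selected. Let $\hat v=\max\{\bar v,\tau\}$.

**Lemma 2.** *Let $\bar r_t$ be the largest radius of an active model. Almost surely, $\limsup_t\bar r_t^2/\log t\le2\hat v$.*

**Proof.** Let $m_t=\min_kr_k(t)$ and $0<\gamma_1<\gamma_2<1/(2\hat v)$. By (P2), the cost of model $k$ exceeds that of a model of radius $m_t$ by at least $B_k/2$, where $B_k=r_k^2-m_t^2-4Mr_k-4\Lambda$. Since $2\tau\gamma_2\le1$, each user selects $k$ with probability at most $e^{-\gamma_2B_k}$. This also holds for $\tau=0$. Hence,

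$$\mathbb E[e^{\gamma_1\bar r_t^2}\mid\mathcal F_t]\le U\sum_ke^{\gamma_1r_k^2-\gamma_2B_k}\le Ce^{\gamma_2m_t^2}.\tag{10}$$

The event $m_{t+1}>q\bar r_t+\alpha M+z$ requires the noise of every active model to exceed $z$ in norm. Multiplying these probabilities and using (P1), we can apply Lemma 1 with $v=\bar v$. For $\gamma<1/(2\hat v)$, this gives $\mathbb E[e^{\gamma m_{t+1}^2}\mid\mathcal G_t]\le Ce^{\beta\gamma\bar r_t^2}$. Take $\beta'\in(\beta,1)$. By (10) and Jensen's inequality,

$$\mathbb Ee^{\gamma m_{t+1}^2}\le C\big(\mathbb Ee^{\gamma m_t^2}\big)^{\beta'}.$$

These moments are therefore bounded in $t$. By (10), so is $\mathbb Ee^{\gamma_1\bar r_t^2}$ for every $\gamma_1<1/(2\hat v)$. Markov's inequality and the Borel–Cantelli lemma give the claim. □

Next, we study the return of users to a distant model. Let $v_\circ=v_{\max}$ if $\tau>0$, and $v_\circ=v_{\min}$ if $\tau=0$. Fix a model $k$, and call it *covered* at iteration $t$ if another active model has radius at most $r_k(t)+C_0$. We call the iteration

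- *idle* if $k$ is covered and inactive;
- *shared* if $k$ is covered and active;
- *solo* if it is shared and $\mathcal U_{k,t}=\{i\}$ with $v(\{i\})\ge v_\circ$.

Every split iteration is shared for its active model of largest radius. It thus suffices to count the shared iterations of each $k$.

**Lemma 3.** *Fix $\eta>0$, and condition on $\mathcal G_{t-1}$ and $w_k(t)$. Suppose that $y=r_k(t)$ exceeds a sufficiently large constant depending on $\eta$, and that a model $l\ne k$ was active at $t-1$ with $\|a_l\|\le y$. Then*

$$\mathbb P(t\text{ is solo})\ge e^{-\eta y^2}\,\mathbb P(t\text{ is not idle}).$$

**Proof.** We condition further on all models at time $t$ except $w=w_l(t)$. By (P1), $w$ remains Gaussian. Write its mean as $\|a_l\|u$ with $\|u\|=1$.

*Case $\tau>0$.* Let $m_0=\min_{j\ne l}r_j(t)\le y$, let $m=\min\{m_0,\|w\|\}$, and put $f(m)=e^{-(y^2-m^2)/(2\tau)}$. By (P2), given $w$, each user selects $k$ with probability $f(m)e^{O(y)}$. Each user selects a given model of radius $m$ with probability at least $e^{-Cy}$.

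If $t$ is not idle, some user selects $k$ or a model of radius greater than $y+C_0$. Any such model is less likely to be selected than $k$. Hence,

$$\mathbb P(t\text{ is not idle})\le e^{Cy}\,\mathbb Ef(m).$$

If $\|w\|\le y$, some model other than $k$ has radius $m$. The iteration is solo if a noisiest user selects $k$ and all other users select that model. Hence,

$$\mathbb P(t\text{ is solo})\ge e^{-Cy}\,\mathbb E[f(m);\|w\|\le y].$$

Finally, $f(m)=f(m_0)e^{O(y)}$ whenever $\|w\|\ge y-1$. Fact (P3) with $z=1$ gives $\mathbb P(\|w\|>y)\le e^{Cy}\mathbb P(y-1\le\|w\|\le y)$. The two expectations thus differ by a factor of at most $e^{Cy}$, which proves this case.

*Case $\tau=0$.* Let $\mathcal V$ be the set of users that would select $k$ if $l$ were absent. This set does not depend on $w$. By (P2), every active model has radius at most $y+C_0$. Thus, $t$ is idle unless $\mathcal V\ne\emptyset$ and $\|w\|\ge y-C_0$.

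Assume $\mathcal V\ne\emptyset$, write $w_k(t)=ye$, and let $\Delta_i(w)=F_i(w)-F_i(ye)$. A user $i\in\mathcal V$ selects $k$ if $\Delta_i(w)>2\Lambda$, and does not if $\Delta_i(w)<-2\Lambda$.

Fix $\zeta\in(0,1/2)$. There is $\delta>0$, independent of $u$ and $e$, such that some unit vector $u'$ with $\|u'-u\|<\zeta$ satisfies

$$|(\hat g_i-\hat g_{i'})(u')-(\hat g_i-\hat g_{i'})(e)|\ge\delta\quad\text{for all }i\ne i'.\tag{11}$$

Indeed, the $\hat g_i$ are Lipschitz. For fixed $(u,e)$, the finitely many level sets that $u'$ must avoid are closed and, by (G), nowhere dense. A vector $u'$ that avoids them also works near $(u,e)$, and compactness gives a uniform $\delta$.

The convergence in (G) is uniform because the functions $g_i(y\,\cdot)/y$ are all $M$-Lipschitz. Hence, for large $y$, (11) gives $|\Delta_i-\Delta_{i'}|\ge\delta y/2$ on the segment $\{su':|s-y|\le2M+1\}$. By (3), every $\Delta_i$ is negative at the inner end of this segment and at least $y$ at the outer end. At some point of the segment, therefore, $\max_{i\in\mathcal V}\Delta_i=2\Lambda+1$, while all other users in $\mathcal V$ have $\Delta_i<-2\Lambda-1$.

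On the ball of radius $y^{-2}$ around this point, each $\Delta_i$ varies by $O(1/y)$. If $w$ lies in this ball, exactly one user selects $k$, and $t$ is solo. The ball lies within $2\zeta y$ of $yu$. The claim follows from (P3) by taking $\zeta$ small. □

We now prove the theorem. Fix $\varepsilon>0$. Let $x$ be a large integer, let $H(x)$ be the first time that $r_k\ge x$, and put $y_j=q^{J-j}x$ for $j=1,\dots,J$. The constant $J$ is chosen below.

We divide the shared iterations before $H(x)$ into *attempts* of at most $J$ stages. Stage 1 starts at the first shared iteration not yet used. Stage $j$, starting at iteration $t$ with $r=r_k(t)<x$, proceeds as follows.

1. The attempt fails unless $r_k(t+1)\ge\max\{y_j,\ q(r+C_0)+\alpha M\}$. If this holds and $r_k(t+1)\ge x$, the attempt succeeds.
2. If the attempt is still undecided, wait for the next iteration that is not idle. If there is none, the attempt succeeds. If it is solo, stage $j+1$ starts there. Otherwise, the attempt fails.

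Each shared iteration before $H(x)$ starts exactly one stage, and no attempt follows a success.

By (P1), Step 1 is passed if the noise component in the direction of $a_k$ is at least $(y_j-qr)_++C$. For $j=1$, this has probability at least $e^{-Cy_1^2}$. For $j\ge2$, we have $r\ge qy_j$ and the noise variance is at least $(1-q^2)v_\circ$. The probability is then at least

$$\exp\left(-\frac{(1-q^2)y_j^2}{2v_\circ}-Cx\right).$$

In Step 2, the radius $y$ of model $k$ lies in $[y_1,x)$. The hypothesis of Lemma 3 holds initially by Step 1. It holds after each idle iteration because $q(y+C_0)+\alpha M\le y$. Summing the lemma over the possible waiting times shows that Step 2 fails with probability at most $1-e^{-\eta x^2}$.

Since $\sum_j(1-q^2)y_j^2\le x^2$, each attempt succeeds with conditional probability at least

$$\exp\left(-\frac{x^2}{2v_\circ}-Cq^{2(J-1)}x^2-J\eta x^2-CJx\right)\ge p:=\exp\left(-\frac{(1+\varepsilon)x^2}{2v_\circ}\right).$$

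Here, we choose $J$ large, then $\eta$ small, and then $x$ large. More than $\lceil x/p\rceil$ attempts occur with probability at most $e^{-x}$. By Borel–Cantelli, for all large $x$ there are at most $J\lceil x/p\rceil$ shared iterations before $H(x)$.

Take $x=\lceil\sqrt{2(1+\varepsilon)\hat v\log T}\rceil$. By Lemma 2, for large $T$, model $k$ is inactive from $H(x)$ to $T$. Summing over $k$ gives $N_T\le T^{(1+\varepsilon)^2\hat v/v_\circ+o(1)}$. Letting $\varepsilon\to0$ proves the theorem. □

### C. Proof of Theorem 2

Fix $0<b<\min\{1,\kappa\}$. We divide time into *epochs* with starting times $t_0=0,t_1,\dots$ and lengths $\ell_n=t_{n+1}-t_n$. If $t_n$ is split, then $\ell_n=1$. Otherwise, all users select one model $l$, and $t_{n+1}$ is the next iteration in which some user selects another model.

In an epoch of the second kind, the other models are fixed. Let $y$ be their smallest radius, and let $P$ be the transition operator of a model trained by all users. For a function $V$ of the radius, we write $V(w)=V(\|w\|)$.

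**Step 1: A weight function.** We construct a positive continuous function $V$, eventually increasing to infinity, with three properties:

1. $PV\le V+C$.
2. Given $\mathcal F_{t_n+1}$, an epoch of the second kind has mean length at most $L(y)$, where $L$ is locally bounded and $L(y)=o(V(y))$.
3. The function $\psi=V^b$ satisfies $\mathbb E[\psi(w_k(t+1))\mid\mathcal G_t]\le\frac14\psi(w_k(t))+C$ for every active $k$.

*Case $\tau>\bar v$.* Take $V(r)=e^{\gamma r^2}$ with

$$\frac1{2\tau}<\gamma<\min\left\{\frac1{2\bar v},\frac1{2bv_{\max}}\right\}.$$

Properties 1 and 3 follow from Lemma 1, and Property 2 follows from (9).

*Case $\tau\le\bar v$.* The losses are quadratic, and we translate so that $\sum_iX_i\theta_i=0$. Then $P$ describes the step $w\mapsto qw+\xi$ with $\xi\sim N(0,(1-q^2)\bar vI_d)$. Take

$$V(r)=(1+r)^{-d-1}e^{r^2/(2\bar v)}.$$

Property 3 follows from Lemma 1 because $b<\bar v/v_{\max}$. Completing the square gives

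$$PV(w)=q^{-d}e^{\|w\|^2/(2\bar v)}\,\mathbb E\big(1+\|w+\xi\|/q\big)^{-d-1}.$$

By dominated convergence, $PV(w)/V(w)\to q$ as $\|w\|\to\infty$. This proves Property 1.

For Property 2, let $z$ be one of the fixed models with $\|z\|\le y$. We may assume that $y$ is large, since only this inequality is used. Let $2h$ be the smallest nonzero value of $\|\theta_i\|$. Since $\sum_iX_i\theta_i=0$, some $\theta_i\ne0$ satisfies $\theta_i\cdot z\ge0$. On the half-space $-w\cdot\theta_i/\|\theta_i\|\ge y-h$, we have

$$\|w-\theta_i\|^2\ge(y+h)^2>y^2+\|\theta_i\|^2+4\Lambda\ge\|z-\theta_i\|^2+4\Lambda.$$

Hence, if model $l$ lies in this half-space, the epoch ends with probability at least $1/2$. By (P2), the same holds if its radius exceeds $y+C_0$.

From any radius at most $y+C_0$, after $\lceil y\rceil$ steps of $P$, each unit projection is Gaussian with mean $O(yq^y)$ and variance $\bar v(1-O(q^{2y}))$. The model then lies in the half-space with probability at least $cy^{-1}e^{-(y-h)^2/(2\bar v)}$. Repeating over blocks of $\lceil y\rceil+1$ iterations gives

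$$L(y)=Cy^2e^{(y-h)^2/(2\bar v)}=o(V(y)).$$

**Step 2: Drift over epochs.** At iteration $t_n$, define

$$\Phi_n=\sum_{k\text{ inactive}}\psi(w_k)+\frac12\sum_{k\text{ active}}\psi(w_k).$$

For a split epoch, Property 3 gives $\mathbb E[\Phi_{n+1}-\Phi_n\mid\mathcal G_{t_n}]\le C$.

For an epoch of the second kind, Properties 1 and 2 and optional stopping give

$$\mathbb E[V(w_l(t_{n+1}))\mid\mathcal F_{t_n+1}]\le V(w_l(t_n+1))+CL(y).$$

By concavity and subadditivity of $s\mapsto s^b$, followed by Property 3,

$$\mathbb E[\psi(w_l(t_{n+1}))\mid\mathcal G_{t_n}]\le\tfrac14\psi(w_l(t_n))+C+CL(y)^b.$$

Some model other than $l$ is active at $t_{n+1}$, and the conditional mean of $\ell_n^b$ is at most $L(y)^b$. Therefore,

$$\mathbb E[\Phi_{n+1}-\Phi_n+\ell_n^b\mid\mathcal G_{t_n}]\le C+CL(y)^b-\tfrac14\psi(w_l(t_n))-\tfrac12\min_{k\ne l}\psi(w_k(t_n)).$$

Since $L(y)^b=o(\psi(y))$, the right side is bounded above. It is negative unless both $r_l(t_n)$ and $y$ are at most a constant $R$.

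Call an epoch *marked* if it is split or starts with two models of radius at most $R$. We have shown that

$$\mathbb E[\Phi_{n+1}-\Phi_n+\ell_n^b\mid\mathcal G_{t_n}]\le C\,\mathbf 1\{n\text{ is marked}\}.\tag{12}$$

Let $s_j$ be the starting time of the $j$-th marked epoch. Summing (12) up to that epoch and using $(\sum\ell_n)^b\le\sum\ell_n^b$ gives $\mathbb Es_j^b\le\mathbb E\Phi_0+Cj$. Markov's inequality and Borel–Cantelli along powers of two yield

$$s_j\le j^{1/b+o(1)}\quad\text{almost surely}.\tag{13}$$

**Step 3: From marked epochs to split iterations.** We claim that if a marked epoch starts at $t$, then one of $t,\dots,t+K$ is split with probability at least $c$, given $\mathcal G_t$. We may assume that two radii are at most $R$. If $\tau>0$, then with probability at least $c$ both remain bounded at $t+1$ and are selected by two different users.

If $\tau=0$, choose a unit vector $u$ and users $i,i'$ with $\theta_i\cdot u>0>\theta_{i'}\cdot u$. Fix a large constant $Y>R+C_0+2$. There is $y\in[Y,Y+C]$ such that no radius is within $C_0+2$ of $y$. Call a model *inner* if its radius is less than $y-C_0-2$. At least two models are inner.

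As long as no split occurs, prescribe the noise of the selected model as follows. If more than two inner models remain, move it beyond radius $y+C_0+2$. Move the last two to within $1/y$ of $yu$ and $-yu$, respectively. By (P2), the selected model is inner as long as an inner model remains. There are at most $K$ moves, each of probability at least $c$.

After these moves, only the last two models can be selected. Their cost difference is $2y\theta_i\cdot u+O(1)$ for user $i$ and $2y\theta_{i'}\cdot u+O(1)$ for user $i'$. For large $Y$, these have opposite signs, which proves the claim.

Apply the claim to every $(K+1)$-th marked epoch, so that the time windows are disjoint. By the strong law for martingales with bounded increments, a positive fraction of these windows contain a split. With (13), this gives $N_T\ge T^{b-o(1)}$. Letting $b\to\min\{1,\kappa\}$ proves the theorem. □

### D. Proof of Theorem 3

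We use the following result [9, Theorems 11.3.4 and 17.0.1]. Consider a Markov chain with kernel $Q$, a set $\mathcal C$, and a finite function $V\ge0$ that is bounded on $\mathcal C$. Suppose that $QV\le V-1+C\mathbf 1_{\mathcal C}$, and that for some $n$ the laws $Q^n(x,\cdot)$, $x\in\mathcal C$, dominate a common nonzero measure. Then the chain has a unique stationary distribution $\pi$. From every initial state, time averages of bounded functions converge almost surely to their means under $\pi$.

Choose $1/(2\tau)<\gamma<1/(2v_{\max})$, and let $V_t=\sum_ke^{\gamma r_k(t)^2}$. By Lemma 1 and (9), for some $\varepsilon>0$,

$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\le C-\frac12\sum_k\mathbb P(k\text{ active}\mid\mathcal F_t)e^{\gamma r_k^2}\le C-c\sum_ke^{\varepsilon r_k^2}.\tag{14}$$

The drift condition thus holds with $\mathcal C$ the set of states whose current radii are at most a large constant.

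When the radii are bounded, each assignment has probability bounded away from zero. Since $U\ge K$, this includes assignments that activate all models. Hence, the two-step laws from $\mathcal C$ dominate a common positive multiple of Lebesgue measure on a ball, and the cited result applies.

The conditional probability of each assignment is a positive function of the state. By the martingale strong law, the frequency of that assignment converges to the positive mean of this function under $\pi$. Summing over split assignments gives the limit of $N_T/T$. □

### E. Proof of Theorem 4

All constants in this proof are independent of $D$, and we may assume that $D$ is large. Translate so that $\phi_1=0$ and $\phi_2=De$ with $\|e\|=1$. Let $\delta_k$ be the distance from $w_k$ to the segment $[\phi_1,\phi_2]$, and let $\delta=\max\{\delta_1,\delta_2\}$.

**Step 1: Both models stay near the segment.** An active model moves to $qw_k+\alpha\theta+\xi$, where $\theta$ is within $\varrho$ of the segment and $\xi$ is its noise. By convexity, its new distance is at most $q\delta_k+\alpha\varrho+\|\xi\|$. Hence, Lemma 1 applies to $\delta_k$.

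Let $l$ be the other model. The function $\theta\mapsto\|w_k-\theta\|^2-\|w_l-\theta\|^2$ is affine. Some point in the convex hull of the $\theta_i$ is within $\delta_k+\varrho$ of $w_k$. The function is therefore at most $(\delta_k+\varrho)^2$ at some $\theta_i$, and

$$\mathbb P(k\text{ active}\mid\mathcal F_t)\ge\frac12\exp\left(-\frac{(\delta_k+\varrho)^2+4\Lambda}{2\tau}\right).$$

Thus, (14) holds with $\delta_k$ in place of $r_k$, uniformly in $D$. We average it over time and apply the convergence of time averages to truncations of $e^{\varepsilon\delta^2}$. This gives

$$\mathbb E_\pi e^{\varepsilon\delta^2}\le C.\tag{15}$$

**Step 2: Models near the segment separate the tasks.** Let $s_k=e\cdot w_k$, order the current models so that $s_1\le s_2$, and put $\Gamma=s_2-s_1$. Call an assignment *aligned* if every user of task $j$ selects model $j$ in this order.

We have $s_1\ge-\delta$, $\|w_1\|^2\le s_1^2+\delta^2$, and $\|w_2-w_1\|\le\Gamma+2\delta$. Hence, for a user $i$ of task 1,

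$$c_{i,2}-c_{i,1}\ge\tfrac12(\Gamma^2-2\delta\Gamma-\delta^2)-\varrho(\Gamma+2\delta)-2\Lambda\ge\tfrac14\Gamma^2-C(1+\delta^2).$$

The symmetric bound holds for task 2. The aligned assignment therefore always has probability at least $e^{-C(1+\delta^2)}$. For a sufficiently small fixed $\eta>0$, its probability is at least $1-e^{-cD^2}$ on the set

$$G=\{\delta\le\eta D,\ \Gamma\ge\alpha D/2\}.$$

Suppose that $\delta\le\eta D$ and the assignment is aligned. Before the noise is added, the new gap is at least $\alpha(D-2\varrho)$ and the new distances are at most $q\eta D+\alpha\varrho$. The next state thus lies in $G$ with probability at least $1-e^{-cD^2}$.

**Step 3: Balance of probability flows.** Under $\pi$, the probabilities of entering and leaving $G$ in one step are equal. For $0<\eta'\le\eta$, Step 2 gives

$$\tfrac12e^{-C(1+\eta'^2D^2)}\,\pi\big(G^c\cap\{\delta\le\eta'D\}\big)\le2e^{-cD^2}.$$

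By (15), $\pi(\delta>\eta'D)\le Ce^{-\varepsilon\eta'^2D^2}$. Choosing $\eta'$ small yields $\pi(G^c)\le Ce^{-cD^2}$ with a smaller $c>0$. The stationary probability of the aligned assignment is therefore at least $1-Ce^{-cD^2}$. Aligned assignments separate the two tasks exactly, so Theorem 3 gives (8). □
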